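\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ls}{\Lambda_{\star}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Quasi-likelihood analysis of a diffusion plus noise: a short proof]
{A short proof for the quasi-likelihood analysis of an ergodic diffusion plus noise}
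\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Nakakita and Uchida on
ergodic diffusions sampled at high frequency with additive noise. The theorem
asserts polynomial-type large deviation inequalities for the adaptive
quasi-likelihoods, and convergence of all moments of the adaptive
maximum-likelihood-type and Bayes-type estimators. One Taylor expansion, valid
on the whole parameter space, replaces the general large deviation theory and
the weak convergence of random fields. The joint central limit theorem is
proved as well.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a $d$-dimensional ergodic diffusion which solves
\begin{align*}
\dd X_t=b(X_t,\beta)\,\dd t+a(X_t,\alpha)\,\dd w_t,\qquad X_0=x_0 .
\end{align*}
Here $w$ is a $d'$-dimensional Wiener process independent of $x_0$, and the
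coefficients $a$ and $b$ are known up to $\alpha\in\Theta_1\subset\R^{m_1}$ and
$\beta\in\Theta_2\subset\R^{m_2}$. Both parameter sets are bounded, open and
convex, and $(\alpha^\star,\beta^\star)\in\Theta_1\times\Theta_2$ denotes the
true value.

The process is seen only through the noisy sample
\begin{align*}
Y_{ih_n}=X_{ih_n}+\Lambda^{1/2}\varepsilon_{ih_n},\qquad i=0,\dots,n,
\end{align*}
where $h_n\to0$ and $T_n=nh_n\to\infty$. The vectors $\varepsilon_{ih_n}$ are
i.i.d.\ with a fixed law of mean zero and covariance $I_d$, and they are
independent of $(x_0,w)$. The positive semi-definite matrix $\Lambda$ is
unknown, with true value $\Ls$. To reduce the noise, one cuts the sample into
$k_n$ blocks of $p_n$ observations and averages within each block.
\citet{NU18a} estimate $\Lambda$ from the squared increments, and then $\alpha$
and $\beta$ in turn from Gaussian quasi-likelihoods of the block averages. They
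obtain asymptotic normality at the rates $\sqrt n$, $\sqrt{k_n}$ and
$\sqrt{T_n}$.

For estimation from discrete data without noise, see \citet{FZ89}, \citet{Y92}
and \citet{K97}. Local averaging of noisy data is studied by \citet{J09} on a
fixed time interval, and by \citet{F14,F16} in the ergodic case. Applications
such as information criteria \citep{U10} require the moments of the estimators
to converge. The usual tool for this is the quasi-likelihood analysis of
\citet{Y11}, which runs the programme of \citet{IH81} with a polynomial-type
large deviation inequality (PLDI). For the present model, \citet{NU18b} prove
the PLDI and the convergence of moments of the maximum-likelihood-type (ML-type)
and Bayes-type estimators. Their result is Theorem~\ref{thm} below. Their proof
uses eleven lemmas to verify the conditions of the general theorems in
\citet{Y11}, and it takes the central limit theorem from \citet{NU18a}.
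\citet{KNU18} treat hybrid estimators in the same framework. \citet{Y21} makes
the general conditions easier to check, but still deduces the PLDI from
\citet{Y11} and still uses weak convergence of random fields; see \citet{UYY26}
for a recent application.

Our aim is to prove the same theorem, under the same assumptions, from textbook
tools alone. Three things make the proof short.
\begin{enumerate}
\item We apply Taylor's formula to the \emph{difference} between the
quasi-likelihood and its limit. The Hessian of this difference is small on the
whole parameter set. As a result the quasi-likelihood ratio satisfies
\[
\log\ZZ_n(u)\le R_n|u|-\tfrac{\chi}{2}|u|^2\qquad\text{for every admissible }u,
\]
with one random variable $R_n$ that is bounded in every $L^q$. The PLDI is
Markov's inequality for $R_n$, and both normalised estimation errors are at most
$C(1+R_n)$. We need no division into near and far zones, no summation over
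shells and no tightness in a function space.
\item The two quasi-likelihoods have the same exact form \eqref{eq:form}. One
estimate for ergodic averages and one for weighted sums of residuals therefore
cover both parameters and both kinds of estimator.
\item Once the state is frozen, the three scores are driven by a single
one-dependent sequence. The limiting covariance is read off from its lags zero
and one.
\end{enumerate}

Several ingredients come from earlier work. The closest relatives of the first
step are \citet{S12}, who separates the deterministic and stochastic parts of a
likelihood and brackets it locally by quadratics, and \citet{NN12}, who bound
moments of $Z$-estimators on a convex set through the gradient and the Hessian.
Our Proposition~\ref{prop} is less general than the theorems of \citet{Y11,Y21},
because it asks for a convex parameter set and for convergence of the Hessian on
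all of it. In this model neither requirement adds an assumption. The use of
Sobolev's inequality follows \citet{Y11}, and that of the Poisson equation
follows \citet{PV01} and \citet{U10}. The weight function in \eqref{eq:phi} is
that of pre-averaging \citep{J09}. Freezing the coefficients and splitting sums
modulo three are as in \citet{NU18b}. The martingale approximation in
Lemma~\ref{lem:clt} is due to \citet{G69}.

\section{Notation and assumption}

The following notation is used throughout.
\begin{itemize}
\item $Z^{\otimes2}:=ZZ^T$. For vectors or matrices of equal size, $Z[Z']$ is
the Euclidean inner product and $|Z|$ is the Euclidean norm.
\item $P$, $\E$ and the $L^q$-norm $\|\cdot\|_q$ refer to the true parameter.
The constant $C$ may change from line to line.
\item For a fixed $\tau\in(1,2]$, let $p_n:=h_n^{-1/\tau}$, $\Delta_n:=p_nh_n$
and $k_n:=n/p_n$. As in \citet{NU18b}, $p_n$ and $k_n$ are treated as integers.
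We mostly write $h,p,\Delta,k,T$ without the index $n$, so that $T=k\Delta$.
\item $t_j:=j\Delta$, and $\sum_j$ stands for $\sum_{j=1}^{k-2}$. The local
means of a process $Z$ are
\[
\bar Z_j:=\frac1p\sum_{i=0}^{p-1}Z_{t_j+ih}.
\]
We abbreviate $y_j:=\bar Y_{j-1}$ and
$\xi_j:=\Delta^{-1/2}(\bar Y_{j+1}-\bar Y_j)$.
\item $e_i:=\Ls^{1/2}\varepsilon_{ih}$ and
$\bar e_j:=\Ls^{1/2}\bar\varepsilon_j$. We may suppose that the i.i.d.\ sequence
$(e_i)$ is infinite.
\item $\cH_j:=\sigma(x_0;\ w_s,\,s\le t_j;\ \varepsilon_{ih},\,i<jp)$ and
$\E_j:=\E(\,\cdot\mid\cH_j)$. Thus $y_j$ is $\cH_j$-measurable and $\xi_j$ is
$\cH_{j+2}$-measurable.
\item $A(x,\alpha):=a(x,\alpha)^{\otimes2}$ and
$A_\kappa(x,\alpha):=A(x,\alpha)+3\kappa\Ls$ for $\kappa\in[0,1]$. An omitted
parameter takes its true value, as in $a(x)$, $b(x)$, $A_\kappa(x)$. We put
\[
\kappa_n:=(p\Delta)^{-1}=\Delta^{\frac{2-\tau}{\tau-1}}\in(0,1],\qquad
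\kappa^\star:=\mathbf 1_{\{2\}}(\tau),\qquad A^\tau:=A_{\kappa^\star}.
\]
\item A function $f$ on $\R^d$ is \emph{regular} if it is $C^1$ and
$|f(x)|+|\partial_xf(x)|\le C(1+|x|)^C$. A family of functions is regular if one
$C$ serves for all its members.
\item $Z=O(c_n)$ means that $\|Z\|_q\le C_qc_n$ \emph{for every} $q\ge1$. The
constant $C_q$ depends neither on $n$ nor on any other index of $Z$, such as
$j$, a time, a parameter or a member of a given regular family. Likewise
$Z=o(1)$ means that $Z\to0$ in every $L^q$. By H\"older's inequality,
$O(c_n)O(c_n')=O(c_nc_n')$.
\end{itemize}

The assumptions are those of \citet{NU18b}. The first two concern the latent
process.
\begin{itemize}
\item[{[A1]}]
\begin{itemize}
\item[(i)] $\inf_{x,\alpha}\det A(x,\alpha)>0$.
\item[(ii)] $a$ and $b$ are Lipschitz in $x$, uniformly in the parameters.
\item[(iii)] $\sup_{t\ge0}\E|X_t|^q<\infty$ for all $q\ge0$.
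\item[(iv)] $X$ has a unique invariant distribution $\nu$, and
$t^{-1}\int_0^tf(X_s)\,\dd s\to\nu(f):=\int f\,\dd\nu$ in probability for every
$\nu$-integrable $f$ of polynomial growth.
\item[(v)] If $g$ has polynomial growth and $\nu(g)=0$, then $\mathcal LG=-g$
has a solution $G$ such that $G$ and $\partial_xG$ have polynomial growth. Here
$\mathcal L$ is the generator of $X$.
\end{itemize}
\item[{[A2]}] For $0\le i\le4$ and $0\le j\le2$, the derivatives
$\partial_x^j\partial_\alpha^ia$ and $\partial_x^j\partial_\beta^ib$ are
continuous and bounded by $C(1+|x|)^C$, uniformly in the parameters.
\end{itemize}

\begin{remark}\label{rem:basic}
As usual, the equation in [A1]-(v) is meant in a sense for which It\^o's formula
applies to $G$. We use it only for regular $g$. Applying (iv) to $|x|^q\wedge K$
and using (iii) shows that $\nu$ has all moments. By [A2] and convexity, $a$ and
$b$ extend continuously to the closures of the parameter sets. By (i) and
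Cramer's rule,
\begin{equation}\label{eq:inv}
|(A(x,\alpha)+\Lambda)^{-1}|\le|A(x,\alpha)^{-1}|\le C(1+|x|)^C
\quad\text{for every positive semi-definite }\Lambda .
\end{equation}
\end{remark}

To state the identifiability conditions, put
\begin{align*}
g_1(x,\alpha,\kappa)&:=-\frac12\Big\{A_\kappa(x,\alpha)^{-1}[A_\kappa(x)]-d
+\log\frac{\det A_\kappa(x,\alpha)}{\det A_\kappa(x)}\Big\},
&\YY_1^\tau(\alpha)&:=\nu(g_1(\cdot,\alpha,\kappa^\star)),\\
g_2(x,\beta,\alpha)&:=-\frac12A(x,\alpha)^{-1}
\big[(b(x,\beta)-b(x))^{\otimes2}\big],
&\YY_2(\beta)&:=\nu(g_2(\cdot,\beta,\alpha^\star)).
\end{align*}
We may use the same constant $\chi>0$ in the next two conditions.
\begin{itemize}
\item[{[A3]}] $\YY_1^\tau(\alpha)\le-\chi|\alpha-\alpha^\star|^2$ on $\Theta_1$.
\item[{[A4]}] $\YY_2(\beta)\le-\chi|\beta-\beta^\star|^2$ on $\Theta_2$.
\end{itemize}
The last two conditions concern the noise and the sampling scheme.
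\begin{itemize}
\item[{[A5]}] The components of $\varepsilon_0$ are independent. They have
moments of all orders, unit variance and vanishing odd moments.
\item[{[A6]}] $h\to0$, $T\to\infty$, $k\to\infty$ and $k\Delta^2\to0$. For some
$\epsilon_0>0$, we have $T\ge k^{\epsilon_0}$ for all large $n$.
\end{itemize}
By [A6], there is $\epsilon\in(0,1/2]$ such that, for all large $n$,
\begin{equation}\label{eq:rates}
p^{-1}\le\Delta\le k^{-1/2},\qquad 1\le T\le\Delta^{-1}\le k,\qquad
T^{-1/2}+|\kappa_n-\kappa^\star|\le k^{-\epsilon}.
\end{equation}

\begin{remark}
Besides It\^o's formula and the uniform boundedness principle, we use three
standard results.
\begin{itemize}
\item[(B)] \emph{The Burkholder--Davis--Gundy inequalities}, combined with
Minkowski's inequality. For $q\ge2$, martingale differences $z_i$ and a
progressively measurable $\sigma$,
\[
\Big\|\sum_iz_i\Big\|_q^2\le C_q\sum_i\|z_i\|_q^2,\qquad
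\Big\|\int\sigma_s\,\dd w_s\Big\|_q^2\le C_q\int\|\sigma_s\|_q^2\,\dd s .
\]
\item[(S)] \emph{Sobolev's inequality} \citep[Theorem 4.12]{AF03}. If
$D\subset\R^m$ is bounded, open and convex and $q>m$, then
$\sup_D|Z|^q\le C\int_D(|Z|^q+|\partial Z|^q)$ for $Z\in C^1(D)$. So if a random
$C^1$ field and its gradient are $O(c_n)$ at each point, with uniform constants,
then $\sup_D|Z|=O(c_n)$.
\item[(M)] \emph{The martingale central limit theorem}
\citep[Theorem 3.2 and the remarks after it]{HH80}. Suppose that a martingale
difference array satisfies $\sum_i\E z_{n,i}^4\to0$ and
$\sum_iz_{n,i}^2\to\sigma^2$ in probability, where $\sigma^2\ge0$ is a constant.
Then $\sum_iz_{n,i}\to N(0,\sigma^2)$ in law.
\end{itemize}
\end{remark}

\section{Quasi-likelihood analysis}

In our notation, the quasi-likelihoods of \citet{NU18a,NU18b} are
\begin{align*}
\HH_{1,n}^\tau(\alpha;\Lambda)&:=-\frac12\sum_j\Big\{\frac32
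\big(A(y_j,\alpha)+3\kappa_n\Lambda\big)^{-1}[\xi_j^{\otimes2}]
+\log\det\big(A(y_j,\alpha)+3\kappa_n\Lambda\big)\Big\},\\
\HH_{2,n}(\beta;\alpha)&:=-\frac12\sum_jA(y_j,\alpha)^{-1}
\big[(\xi_j-\Delta^{1/2}b(y_j,\beta))^{\otimes2}\big].
\end{align*}
The variance of the noise is estimated by
\[
\hat\Lambda_n:=\frac1{2n}\sum_{i=0}^{n-1}(Y_{(i+1)h}-Y_{ih})^{\otimes2},
\]
and we write $\hat\theta_{\varepsilon,n}:=\vech\hat\Lambda_n$ and
$\theta_\varepsilon^\star:=\vech\Ls$. The ML-type estimators $\hat\alpha_n$ and
$\hat\beta_n$ are any measurable maximisers of
$\HH_{1,n}^\tau(\cdot;\hat\Lambda_n)$ on $\overline\Theta_1$ and of
$\HH_{2,n}(\cdot;\hat\alpha_n)$ on $\overline\Theta_2$. Let the priors
$\pi_1,\pi_2$ be continuous, bounded and bounded away from zero. The Bayes-type
estimators are
\[
\tilde\alpha_n:=
\frac{\int_{\Theta_1}\alpha\,e^{\HH_{1,n}^\tau(\alpha;\hat\Lambda_n)}\pi_1(\alpha)\,\dd\alpha}
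{\int_{\Theta_1}e^{\HH_{1,n}^\tau(\alpha;\hat\Lambda_n)}\pi_1(\alpha)\,\dd\alpha},
\qquad
\tilde\beta_n:=
\frac{\int_{\Theta_2}\beta\,e^{\HH_{2,n}(\beta;\tilde\alpha_n)}\pi_2(\beta)\,\dd\beta}
{\int_{\Theta_2}e^{\HH_{2,n}(\beta;\tilde\alpha_n)}\pi_2(\beta)\,\dd\beta}.
\]
On $\UU_{1,n}:=\sqrt k(\Theta_1-\alpha^\star)$ and
$\UU_{2,n}:=\sqrt T(\Theta_2-\beta^\star)$ respectively, define the random fields
\begin{align*}
\ZZ_{1,n}^\tau(u)&:=\exp\big\{\HH_{1,n}^\tau(\alpha^\star+k^{-1/2}u;\hat\Lambda_n)
-\HH_{1,n}^\tau(\alpha^\star;\hat\Lambda_n)\big\},\\
\ZZ_{2,n}(u;\alpha)&:=\exp\big\{\HH_{2,n}(\beta^\star+T^{-1/2}u;\alpha)
-\HH_{2,n}(\beta^\star;\alpha)\big\},
\end{align*}
and put $\ZZ_{2,n}^{\mathrm{ML}}:=\ZZ_{2,n}(\cdot;\hat\alpha_n)$ and
$\ZZ_{2,n}^{\mathrm{Bayes}}:=\ZZ_{2,n}(\cdot;\tilde\alpha_n)$.

The limit law involves the matrices
\[
\cI^\tau:=\diag\{W_1,\cI^{(2,2),\tau},\cI^{(3,3)}\},\qquad
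\cJ^\tau:=\diag\{I_{d(d+1)/2},\cJ^{(2,2),\tau},\cJ^{(3,3)}\}.
\]
Let $B_i:=\frac34(A^\tau)^{-1}(\partial_{\alpha^{(i)}}A)(A^\tau)^{-1}$ and
$v_i:=A^{-1}\partial_{\beta^{(i)}}b$, evaluated at the true parameter. Then
\begin{align*}
(\cI^{(2,2),\tau})^{(i,i')}&:=\nu\big(\tr\{B_iAB_{i'}A
+\kappa^\star(4B_iAB_{i'}\Ls+12B_i\Ls B_{i'}\Ls)\}\big),\\
(\cJ^{(2,2),\tau})^{(i,i')}&:=\tfrac12\nu\big(\tr\{(A^\tau)^{-1}
(\partial_{\alpha^{(i)}}A)(A^\tau)^{-1}(\partial_{\alpha^{(i')}}A)\}\big),\\
(\cI^{(3,3)})^{(i,i')}=(\cJ^{(3,3)})^{(i,i')}&:=\nu(v_i^TAv_{i'}).
\end{align*}
The rows and columns of $W_1$ are indexed by pairs, in the order of $\vech$. Its
entry at $((l_1,l_2),(l_3,l_4))$ is
\begin{equation}\label{eq:W}
\sum_{i=1}^d\big(\E|\varepsilon_0^{(i)}|^4-3\big)\prod_{s=1}^4(\Ls^{1/2})^{(l_s,i)}
+\frac32\big(\Ls^{(l_1,l_3)}\Ls^{(l_2,l_4)}+\Ls^{(l_1,l_4)}\Ls^{(l_2,l_3)}\big).
\end{equation}

\begin{theorem}[\citealp{NU18b}]\label{thm}
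Assume {\rm[A1]--[A6]}.
\begin{enumerate}
\item Let $(\ZZ_n,\UU_n)$ be any of $(\ZZ_{1,n}^\tau,\UU_{1,n})$,
$(\ZZ_{2,n}^{\mathrm{ML}},\UU_{2,n})$ and
$(\ZZ_{2,n}^{\mathrm{Bayes}},\UU_{2,n})$. For each $L>0$ there is $C(L)$ such
that, for all $n$ and all $r>0$,
\[
P\Big[\sup_{u\in\UU_n,\ |u|\ge r}\ZZ_n(u)\ge e^{-r}\Big]\le\frac{C(L)}{r^L}.
\]
\item Let $\zeta\sim N(0,(\cJ^\tau)^{-1}\cI^\tau(\cJ^\tau)^{-1})$. For every
continuous $f$ of at most polynomial growth,
\begin{align*}
\E f\big(\sqrt n(\hat\theta_{\varepsilon,n}-\theta_\varepsilon^\star),
\sqrt{k_n}(\hat\alpha_n-\alpha^\star),\sqrt{T_n}(\hat\beta_n-\beta^\star)\big)
&\to\E f(\zeta),\\
\E f\big(\sqrt n(\hat\theta_{\varepsilon,n}-\theta_\varepsilon^\star),
\sqrt{k_n}(\tilde\alpha_n-\alpha^\star),\sqrt{T_n}(\tilde\beta_n-\beta^\star)\big)
&\to\E f(\zeta).
\end{align*}
\end{enumerate}
\end{theorem}

Each $\UU_n$ is bounded, so finitely many values of $n$ affect only $C(L)$. From
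now on $n$ is large, and in particular \eqref{eq:rates} holds.

\subsection{Evaluation for local means}

We begin with two consequences of (B). First, [A1] gives
$X_t-X_s=O(|t-s|^{1/2})$ for $|t-s|\le3$, and [A5] gives
$\bar e_j=O(p^{-1/2})=O(\Delta^{1/2})$. Hence $\xi_j=O(1)$ and, for regular $f$,
\begin{equation}\label{eq:close}
f(y_j)=O(1),\qquad f(X_s)-f(y_j)=O(\Delta^{1/2})\quad(t_{j-1}\le s\le t_{j+2}).
\end{equation}
Secondly, if $Z_j$ is $\cH_{j+2}$-measurable, then
\begin{equation}\label{eq:sum}
Z_j=O(c_n),\quad\E_{j-1}Z_j=O(c_n')\quad\Longrightarrow\quad
k^{-1/2}\sum_jZ_j=O(c_n+k^{1/2}c_n').
\end{equation}
Indeed, the variables $Z_j-\E_{j-1}Z_j$ are martingale differences along each
residue class of $j$ modulo three.

The first lemma concerns the averages $\nu_n(f):=k^{-1}\sum_jf(y_j)$.

\begin{lemma}\label{lem:erg}
For $f$ in a regular family, $\nu_n(f)-\nu(f)=O(T^{-1/2})$.
\end{lemma}

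\begin{proof}
By \eqref{eq:close}, $\nu_n(f)$ differs from $T^{-1}\int_0^Tf(X_t)\,\dd t$ by
$O(\Delta^{1/2}+k^{-1})=O(T^{-1/2})$. For a single $f$, let $G$ solve
$\mathcal LG=\nu(f)-f$ as in [A1]-(v). It\^o's formula and (B) give
\[
\mathcal A_nf:=\frac1{\sqrt T}\int_0^T\big(f(X_t)-\nu(f)\big)\,\dd t
=\frac1{\sqrt T}\Big\{G(X_0)-G(X_T)+\int_0^T(\partial_xG\,a)(X_t)\,\dd w_t\Big\}=O(1).
\]
To make this uniform in $f$, fix $c$ and $q$. Each $\mathcal A_n$ is a bounded
linear map into $L^q$ from the Banach space of $C^1$ functions with norm
$\sup_x(1+|x|)^{-c}(|f|+|\partial_xf|)$. We have just shown that these maps are
pointwise bounded. By the uniform boundedness principle, their norms are bounded.
\end{proof}

Next we introduce the residuals and their weighted sums,
\begin{gather*}
U_{1,j}:=\xi_j^{\otimes2}-\tfrac23A_{\kappa_n}(y_j),\qquad
U_{2,j}:=\xi_j-\Delta^{1/2}b(y_j),\\
M_{\ell,n}(F):=k^{-1/2}\sum_jF(y_j)[U_{\ell,j}]\qquad(\ell=1,2).
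\end{gather*}
We compare them with versions in which the state is frozen at $x\in\R^d$:
\begin{gather*}
\xi_j^\circ(x):=\Delta^{-1/2}\{a(x)(\bar w_{j+1}-\bar w_j)+\bar e_{j+1}-\bar e_j\},\\
U_{1,j}^\circ(x):=\xi_j^\circ(x)^{\otimes2}-\E\,\xi_j^\circ(x)^{\otimes2},\qquad
U_{2,j}^\circ(x):=\xi_j^\circ(x).
\end{gather*}
For $Z=X$ or $Z=w$ we have
\begin{equation}\label{eq:phi}
\bar Z_{j+1}-\bar Z_j=\int\phi_j(s)\,\dd Z_s,\qquad
\phi_j:=\frac1p\sum_{i=0}^{p-1}\mathbf 1_{(t_j+ih,\;t_{j+1}+ih]}.
\end{equation}
On the successive intervals of length $h$ in $(t_j,t_{j+2}]$, the function
$p\phi_j$ takes the values $1,2,\dots,p,p-1,\dots,0$. Therefore
\[
\int\phi_j=\Delta,\qquad\int\phi_j^2=\Big(\frac23+\frac1{3p^2}\Big)\Delta,\qquad
\int\phi_j\phi_{j+1}=\Big(\frac16-\frac1{6p^2}\Big)\Delta .
\]
It follows that the covariances $\Sigma_l:=\E\,\xi_j^\circ(x)\xi_{j+l}^\circ(x)^T$
are
\begin{equation}\label{eq:Sigma}
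\Sigma_0=\Big(\frac23+\frac1{3p^2}\Big)A(x)+2\kappa_n\Ls,\qquad
\Sigma_1=\Big(\frac16-\frac1{6p^2}\Big)A(x)-\kappa_n\Ls .
\end{equation}

\begin{lemma}\label{lem:res}
For $\ell=1,2$ and $F$ in a regular family,
\[
M_{\ell,n}(F)=k^{-1/2}\sum_jF(y_j)[U_{\ell,j}^\circ(y_j)]+o(1)=O(1).
\]
\end{lemma}

\begin{proof}
Put $\mu_j:=\Delta^{-1/2}\{\int\phi_j(s)a(X_s)\,\dd w_s+\bar e_{j+1}-\bar e_j\}$.
Since $w$ remains a Wiener process when the noise is added to its filtration,
\eqref{eq:phi}, \eqref{eq:close} and (B) give
\[
\xi_j=\mu_j+\Delta^{1/2}b(y_j)+O(\Delta),\qquad
\mu_j=\xi_j^\circ(y_j)+O(\Delta^{1/2}).
\]
In view of \eqref{eq:Sigma}, this shows that
\begin{equation}\label{eq:frozen}
U_{\ell,j}-U_{\ell,j}^\circ(y_j)=O(\Delta^{1/2}).
\end{equation}
We have $\E_j\mu_j=0$, and It\^o's isometry gives
$\E_j\mu_j^{\otimes2}=\Delta^{-1}\int\phi_j(s)^2\,\E_jA(X_s)\,\dd s+2\kappa_n\Ls$.
Hence
\[
\E_jU_{1,j}=\frac1\Delta\int\phi_j(s)^2\,\E_j\{A(X_s)-A(y_j)\}\,\dd s+O(\Delta),
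\qquad\E_jU_{2,j}=O(\Delta).
\]
In particular $\E_jU_{\ell,j}=O(\Delta^{1/2})$.

Now write $x':=X_{t_{j-1}}$ and let $s\in[t_j,t_{j+2}]$. Both $X_s-x'$ and
$y_j-x'$ are $O(\Delta^{1/2})$. Their conditional means given $\cH_{j-1}$ come
from the drift alone, and so are $O(\Delta)$. A second-order expansion of $A$ at
$x'$ thus gives $\E_{j-1}\{A(X_s)-A(y_j)\}=O(\Delta)$. Hence
$\E_{j-1}U_{\ell,j}=O(\Delta)$, and
\[
\E_{j-1}\{F(y_j)[U_{\ell,j}]\}
=F(x')[\E_{j-1}U_{\ell,j}]
+\E_{j-1}\big\{(F(y_j)-F(x'))[\E_jU_{\ell,j}]\big\}=O(\Delta).
\]
On the other hand $\E_jU_{\ell,j}^\circ(y_j)=0$, because
$U_{\ell,j}^\circ(\cdot)$ is centred and independent of $\cH_j$. By
\eqref{eq:sum}, the frozen sum in the statement is $O(1)$. By \eqref{eq:sum} and
\eqref{eq:frozen}, it differs from $M_{\ell,n}(F)$ by
$O(\Delta^{1/2}+k^{1/2}\Delta)=o(1)$.
\end{proof}

The estimator $\hat\Lambda_n$ has a representation of the same kind. Put
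\[
\lambda_i:=e_{i+1}^{\otimes2}-\Ls-\tfrac12(e_ie_{i+1}^T+e_{i+1}e_i^T),\qquad
U_{0,j}^\circ:=p^{-1/2}\sum_{i=jp}^{(j+1)p-1}\vech\lambda_i .
\]

\begin{lemma}\label{lem:noise}
The vectors $U_{0,j}^\circ$ are $O(1)$, centred and uncorrelated, and each has
covariance $W_1$. Moreover,
\[
S_{0,n}:=\sqrt n(\hat\theta_{\varepsilon,n}-\theta_\varepsilon^\star)
=k^{-1/2}\sum_jU_{0,j}^\circ+o(1)=O(1).
\]
\end{lemma}

\begin{proof}
The $\lambda_i$ are martingale differences. The two parts
$e_{i+1}^{\otimes2}-\Ls$ and $\frac12(e_ie_{i+1}^T+e_{i+1}e_i^T)$ are
uncorrelated. The covariance of the first is \eqref{eq:W} with $1$ in place of
$\frac32$, and the second supplies the remaining $\frac12$. With (B), this proves
the first assertion.

Expand the squares in $\hat\Lambda_n$. The increments of $X$ contribute $O(h)$.
Given $X$, the cross terms with $e_i$ are martingale differences of size
$O(h^{1/2})$, and so are those with $e_{i+1}$. They contribute $O((h/n)^{1/2})$.
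The noise contributes
\[
\Ls+\frac1n\sum_{i=0}^{n-1}\lambda_i+\frac{e_0^{\otimes2}-e_n^{\otimes2}}{2n}.
\]
Since $nh^2\le k\Delta^2\to0$, we obtain
$S_{0,n}=k^{-1/2}\sum_{j=0}^{k-1}U_{0,j}^\circ+o(1)$, which is $O(1)$ by (B). The
terms with $j=0$ and $j=k-1$ contribute $O(k^{-1/2})$.
\end{proof}

Let $S_{1,n}:=(M_{1,n}(B_i))_{i\le m_1}$ and $S_{2,n}:=(M_{2,n}(v_i))_{i\le m_2}$.
Both are $O(1)$ by Lemma~\ref{lem:res}.

\begin{lemma}\label{lem:clt}
$(S_{0,n},S_{1,n},S_{2,n})\to N(0,\cI^\tau)$ in law.
\end{lemma}

\begin{proof}
Fix a vector $c=(c_0,c_1,c_2)$, and put $B:=\sum_ic_1^{(i)}B_i$ and
$v:=\sum_ic_2^{(i)}v_i$. By Lemmas~\ref{lem:res} and~\ref{lem:noise} and the
Cram\'er--Wold device, it suffices to show that
$k^{-1/2}\sum_j\Psi_j(y_j)\to N(0,\cI^\tau[c^{\otimes2}])$, where
\[
\Psi_j(x):=c_0[U_{0,j}^\circ]+B(x)[U_{1,j}^\circ(x)]+v(x)[U_{2,j}^\circ(x)].
\]

\emph{The variance.} For fixed $x$ and $n$, the sequence $\Psi_j(x)$ is
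stationary and one-dependent. We compute the limit of
\[
\sigma_n^2(x):=\Var\Psi_1(x)+2\Cov(\Psi_1(x),\Psi_2(x)).
\]
The first term of $\Psi_j$ contributes $W_1[c_0^{\otimes2}]$. The third
contributes $(\Sigma_0+2\Sigma_1)[v^{\otimes2}]=A[v^{\otimes2}]$.

Each $e_i$ enters $\xi_j^\circ$ with a coefficient of modulus at most
$(\kappa_n/p)^{1/2}\le p^{-1/2}$. The pair $(\xi_1^\circ,\xi_2^\circ)$ involves
$3p$ of the $e_i$ and is otherwise Gaussian, so its fourth cumulants are
$O(p^{-1})$. The second term of $\Psi_j$ therefore contributes
\[
2\tr\{(B\Sigma_0)^2\}+4\tr\{(B\Sigma_1)^2\}+O(p^{-1})
\ \to\ \tr\{BABA+\kappa^\star(4BAB\Ls+12B\Ls B\Ls)\},
\]
by \eqref{eq:Sigma}.

It remains to treat the mixed covariances. The third term is a linear form, and
the other two are centred quadratic forms, in independent variables whose first
and third moments vanish. So the third term is uncorrelated with the other two at
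every lag. For the first two terms, fix $i$ and write $\xi_j^\circ=\xi'+\xi''$,
where $\xi''=O(p^{-1/2})$ collects the terms in $e_i$ and $e_{i+1}$. Then $\xi'$
is centred and independent of $(\lambda_i,\xi'')$. Hence
\[
\Cov\big(\lambda_i,B[U_{1,j}^\circ]\big)
=\E\big\{\lambda_i\,B[(\xi'')^{\otimes2}]\big\}=O(p^{-1}),
\]
and the covariance of the first two terms is $O(p^{-1/2})$ at every lag. Since
$\sigma_n^2(x)\le C(1+|x|)^C$, dominated convergence gives
$\nu(\sigma_n^2)\to\cI^\tau[c^{\otimes2}]$.

\emph{The martingale approximation.} Let
$z_j:=\Delta^{-1/2}(\bar w_{j+1}-\bar w_j,\ \bar e_{j+1}-\bar e_j)$, and let
$\psi_j$ list the entries of $U_{0,j}^\circ$, $z_j$ and
$z_j^{\otimes2}-\E z_j^{\otimes2}$. Then $\Psi_j(x)=\Phi(x)[\psi_j]$ for a
regular $\Phi$ that does not depend on $n$. The blocks
\[
\big((w_{t_j+s}-w_{t_j})_{0\le s\le\Delta},\ (e_i)_{jp\le i<(j+1)p}\big),\qquad j\ge0,
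\]
are i.i.d. The vector $\psi_j=O(1)$ is centred and is a function of blocks $j$
and $j+1$, the same function for all $j$. Put
\[
\psi_j':=\E_{j+1}\psi_j,\qquad\delta_j:=\psi_j-\psi_j'+\psi_{j+1}'.
\]
Then $\psi_j'$ is a centred function of block $j$. So the sequence $(\delta_j)$
is stationary, $\delta_j$ is $\cH_{j+2}$-measurable and independent of $\cH_j$,
and $\E_{j+1}\delta_j=0$. The sums $\sum_{j=1}^J\psi_j$ and $\sum_{j=1}^J\delta_j$
differ by $\psi_1'-\psi_{J+1}'$. Dividing their variances by $J$ and letting
$J\to\infty$ with $n$ fixed, we get $\E(\Phi(x)[\delta_j])^2=\sigma_n^2(x)$. In
particular, the $\sigma_n^2$ form a regular family.

Summation by parts, \eqref{eq:close} and (B) give
\[
k^{-1/2}\sum_j\Phi(y_j)[\psi_j-\delta_j]
=k^{-1/2}\sum_{j=2}^{k-2}\big(\Phi(y_j)-\Phi(y_{j-1})\big)[\psi_j']+O(k^{-1/2})=o(1).
\]
The martingale differences $k^{-1/2}\Phi(y_j)[\delta_j]$ have fourth moments of
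order $k^{-2}$. By \eqref{eq:sum} and Lemma~\ref{lem:erg}, the sum of their
squares is $\nu_n(\sigma_n^2)+O(k^{-1/2})=\nu(\sigma_n^2)+o(1)$. Now (M) completes
the proof.
\end{proof}

\subsection{Global expansion for the quasi-likelihoods and proof for the main theorem}

We need only the score at the true value and the Hessian.

\begin{lemma}\label{lem:H}
Let $\alpha_n$ be any $\overline\Theta_1$-valued random variables with
$\alpha_n-\alpha^\star=O(k^{-1/2})$. Then
\begin{align*}
k^{-1/2}\partial_\alpha\HH_{1,n}^\tau(\alpha^\star;\hat\Lambda_n)&=S_{1,n}+o(1),&
\sup_{\Theta_1}\big|k^{-1}\partial_\alpha^2\HH_{1,n}^\tau(\cdot;\hat\Lambda_n)
-\partial_\alpha^2\YY_1^\tau\big|&=O(k^{-\epsilon}),\\
T^{-1/2}\partial_\beta\HH_{2,n}(\beta^\star;\alpha_n)&=S_{2,n}+o(1),&
\sup_{\Theta_2}\big|T^{-1}\partial_\beta^2\HH_{2,n}(\cdot;\alpha_n)
-\partial_\beta^2\YY_2\big|&=O(k^{-\epsilon}).
\end{align*}
\end{lemma}

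\begin{proof}
The segment from $\Ls$ to $\hat\Lambda_n$ consists of positive semi-definite
matrices. By \eqref{eq:inv}, the mean value theorem and Lemma~\ref{lem:noise}, for
$i=1,2$,
\[
\sup_{\Theta_1}\big|\partial_\alpha^i\HH_{1,n}^\tau(\cdot;\hat\Lambda_n)
-\partial_\alpha^i\HH_{1,n}^\tau(\cdot;\Ls)\big|
\le C|\hat\Lambda_n-\Ls|\sum_j(1+|y_j|)^C(1+|\xi_j|^2)=O(kn^{-1/2}).
\]
As $kn^{-1/2}=k^{1/2}p^{-1/2}$, we may replace $\hat\Lambda_n$ by $\Ls$.

We treat the two lines of the lemma together. The parameter of interest is called
$\theta$ and the nuisance parameter $\gamma$, as follows.
\[
\begin{array}{c|cccccc}
\ell&N&\theta&\gamma&\gamma_n&\gamma^\star&F_\ell(x,\theta,\gamma)\\\hline
1&k&\alpha&\kappa\in(0,1)&\kappa_n&\kappa^\star&-\frac34A_\kappa(x,\alpha)^{-1}\\
2&T&\beta&\alpha\in\Theta_1&\alpha_n&\alpha^\star&A(x,\alpha)^{-1}(b(x,\beta)-b(x))
\end{array}
\]
In both cases $\gamma_n-\gamma^\star=O(k^{-\epsilon})$. Substitute the definition
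of $U_{\ell,j}$ in $\HH_{1,n}^\tau(\theta;\Ls)$ and in $\HH_{2,n}(\theta;\alpha_n)$.
Up to a term free of $\theta$, each of them equals
\begin{equation}\label{eq:form}
N\,\nu_n\big(g_\ell(\cdot,\theta,\gamma_n)\big)
+\sqrt N\,M_{\ell,n}\big(F_\ell(\cdot,\theta,\gamma_n)\big).
\end{equation}
By [A2] and \eqref{eq:inv}, the derivatives of $g_\ell$ and $F_\ell$ in
$(\theta,\gamma)$ of orders one to three form regular families. So
Lemmas~\ref{lem:erg} and~\ref{lem:res} and (S) give
\begin{equation}\label{eq:unif}
\sup_{\theta,\gamma}\big|(\nu_n-\nu)(\partial_\theta^2g_\ell)\big|=O(T^{-1/2}),\qquad
\sup_{\theta,\gamma}\big|M_{\ell,n}(\partial_{(\theta,\gamma)}^2F_\ell)\big|=O(1).
\end{equation}
By continuity, these bounds also cover boundary values of $\gamma$.

We have $\partial_\theta g_\ell(x,\theta^\star,\gamma)=0$ for all $x$ and $\gamma$.
Hence the gradient of \eqref{eq:form} at $\theta^\star$, divided by $\sqrt N$, is
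$M_{\ell,n}(\partial_\theta F_\ell(\cdot,\theta^\star,\gamma_n))$. By
\eqref{eq:unif}, replacing $\gamma_n$ by $\gamma^\star$ costs $O(k^{-\epsilon})$,
and the result is $S_{\ell,n}$.

By \eqref{eq:unif} again, the Hessian of \eqref{eq:form}, divided by $N$, is within
$O(T^{-1/2})$ of $\nu(\partial_\theta^2g_\ell(\cdot,\theta,\gamma_n))$ in supremum
norm. The latter is within $C|\gamma_n-\gamma^\star|$ of
$\partial_\theta^2\nu(g_\ell(\cdot,\theta,\gamma^\star))$. Both errors are
$O(k^{-\epsilon})$ by \eqref{eq:rates}.
\end{proof}

The next proposition turns such information into the PLDI and the behaviour of
both estimators. It does not involve the model.

Let $\Theta\subset\R^m$ be bounded, open and convex, let $\theta^\star\in\Theta$,
and let $N=N_n\to\infty$. Let $\HH_n$ be random functions that are continuous on
$\overline\Theta$ and $C^2$ in $\Theta$. On the closure of
$\UU_n:=\sqrt N(\Theta-\theta^\star)$, put
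\[
\ZZ_n(u):=\exp\{\HH_n(\theta^\star+N^{-1/2}u)-\HH_n(\theta^\star)\},
\]
and let $\hat u_n$ be a measurable maximiser of $\ZZ_n$. For a continuous $\pi$
that is bounded and bounded away from zero, put
\[
\tilde u_n:=\frac{\int_{\UU_n}u\,\ZZ_n(u)\,\pi(\theta^\star+N^{-1/2}u)\,\dd u}
{\int_{\UU_n}\ZZ_n(u)\,\pi(\theta^\star+N^{-1/2}u)\,\dd u}.
\]

\begin{proposition}\label{prop}
Let $\YY\in C^2(\Theta)$ be non-random, with $\YY(\theta^\star)=0$ and
$\YY(\theta)\le-\chi|\theta-\theta^\star|^2$ on $\Theta$. Suppose that, for some
$\epsilon>0$,
\[
S_n:=N^{-1/2}\partial\HH_n(\theta^\star)=O(1),\qquad
\rho_n:=\sup_\Theta|N^{-1}\partial^2\HH_n-\partial^2\YY|=O(N^{-\epsilon}).
\]
Then $\Gamma:=-\partial^2\YY(\theta^\star)$ is positive definite, and:
\begin{enumerate}
\item[(a)] $P\big[\sup_{u\in\UU_n,\,|u|\ge r}\ZZ_n(u)\ge e^{-\chi r^2/4}\big]\le C(L)r^{-L}$
for all $L,r>0$;
\item[(b)] $\hat u_n=O(1)$ and $\tilde u_n=O(1)$;
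\item[(c)] $\hat u_n-\Gamma^{-1}S_n$ and $\tilde u_n-\Gamma^{-1}S_n$ tend to zero
in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
The bound on $\YY$ forces $\partial\YY(\theta^\star)=0$ and $\Gamma\ge2\chi I_m$.
Put $Q_n(u):=N\YY(\theta^\star+N^{-1/2}u)$. Then $Q_n(u)\le-\chi|u|^2$, and
$Q_n(u)\to-\frac12\Gamma[u^{\otimes2}]$ locally uniformly. Since $\Theta$ is convex,
Taylor's formula for $\HH_n-N\YY$ gives
\begin{equation}\label{eq:taylor}
\big|\log\ZZ_n(u)-Q_n(u)-S_n[u]\big|\le\tfrac12\rho_n|u|^2
\qquad\text{for all }u\in\UU_n .
\end{equation}
Define
\[
R_n:=|S_n|+\sqrt N\diam(\Theta)\,\rho_n\mathbf 1_{\{\rho_n>\chi\}},\qquad
r_n:=4R_n/\chi .
\]
For any $l\ge1$ we have
$\rho_n\mathbf 1_{\{\rho_n>\chi\}}\le\chi^{1-l}\rho_n^l=O(N^{-l\epsilon})$. Taking
$l\ge1/(2\epsilon)$ shows that $R_n=O(1)$. As $|u|\le\sqrt N\diam(\Theta)$ on
$\UU_n$, \eqref{eq:taylor} yields
$|\log\ZZ_n(u)-Q_n(u)|\le R_n|u|+\frac\chi2|u|^2$. Thus, for large $n$,
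\begin{equation}\label{eq:env}
\log\ZZ_n(u)\le R_n|u|-\tfrac\chi2|u|^2\quad(u\in\overline\UU_n),\qquad
\log\ZZ_n(u)\ge-R_n-C\quad(|u|\le1).
\end{equation}

(a) If $r>r_n$ and $|u|\ge r$, then
$\log\ZZ_n(u)\le-(\frac\chi2-\frac{R_n}r)r^2<-\frac\chi4r^2$. So the probability is
at most $P[r_n\ge r]\le r^{-L}\E r_n^L$.

(b) Since $\ZZ_n(\hat u_n)\ge\ZZ_n(0)=1$, we have $|\hat u_n|\le2R_n/\chi$. For
$\tilde u_n$, split the numerator at $|u|=r_n$. The inner part contributes at most
$r_n$ to the ratio. For the outer part, bound the denominator from below by the
integral over the unit ball. By \eqref{eq:env},
\[
|\tilde u_n|\le r_n+Ce^{R_n}\int_{|u|>r_n}|u|e^{-\chi|u|^2/4}\,\dd u
\le r_n+Ce^{R_n-\chi r_n^2/8}\le r_n+C,
\]
because $R_n-\chi r_n^2/8=R_n-2R_n^2/\chi\le\chi/8$.

(c) Let $\Omega_n:=\{|S_n|\le K,\ \rho_n\le N^{-\epsilon/2}\}$. Then
$\limsup_nP[\Omega_n^c]\le C/K$. It is therefore enough to show, for each $K$, that
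both differences tend to zero uniformly on $\Omega_n$. Evaluate all variables at
arbitrary points $\omega_n\in\Omega_n$, along an arbitrary subsequence. Passing to
a further subsequence, we may assume that $S_n\to s$. By \eqref{eq:taylor},
\[
\ZZ_n(u)\to\ZZ(u):=\exp\big(s[u]-\tfrac12\Gamma[u^{\otimes2}]\big)
\]
locally uniformly. Eventually $R_n\le K$, so that
$\ZZ_n(u)\le\exp(K|u|-\frac\chi2|u|^2)$. The bounded sequence $\hat u_n$ thus
converges to the unique maximiser $\Gamma^{-1}s$ of $\ZZ$. By dominated convergence,
$\tilde u_n\to\int u\,\ZZ(u)\,\dd u\big/\int\ZZ(u)\,\dd u=\Gamma^{-1}s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Differentiating $g_1$ and $g_2$ twice gives
$-\partial_\alpha^2\YY_1^\tau(\alpha^\star)=\cJ^{(2,2),\tau}$ and
$-\partial_\beta^2\YY_2(\beta^\star)=\cJ^{(3,3)}$.

By [A3] and the first line of Lemma~\ref{lem:H}, Proposition~\ref{prop} applies to
$\HH_{1,n}^\tau(\cdot;\hat\Lambda_n)$ with $N=k$. Here
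$\hat u_n=\sqrt k(\hat\alpha_n-\alpha^\star)$ and
$\tilde u_n=\sqrt k(\tilde\alpha_n-\alpha^\star)$. By part (b), both $\hat\alpha_n$
and $\tilde\alpha_n$ can serve as $\alpha_n$ in the second line of
Lemma~\ref{lem:H}. Since [A4] holds and $k^{-\epsilon}\le T^{-\epsilon}$, the
proposition then applies to $\HH_{2,n}(\cdot;\hat\alpha_n)$ and
$\HH_{2,n}(\cdot;\tilde\alpha_n)$ with $N=T$.

For $r\ge4/\chi$ we have $e^{-r}\ge e^{-\chi r^2/4}$, so part (a) gives the three
inequalities in assertion~(1). For $r<4/\chi$ they hold as soon as
$C(L)\ge(4/\chi)^L$.

By part (c), each of the two vectors in assertion~(2) differs from
$(\cJ^\tau)^{-1}(S_{0,n},S_{1,n},S_{2,n})$ by a term that tends to zero in
probability. By Lemma~\ref{lem:clt}, it converges in law to $\zeta$. By part (b) and
Lemma~\ref{lem:noise}, it is bounded in every $L^q$. Its image under $f$ is therefore
uniformly integrable, and assertion~(2) follows.
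\end{proof}

\begin{remark}
The proof gives slightly more than the statement. The level $e^{-r}$ in
assertion~(1) can be replaced by $e^{-\chi r^2/4}$. Only three derivatives in the
parameters were used in [A2]. Of the odd moments in [A5], only the first and the
third need to vanish.
\end{remark}

\end{document}
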